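# Optimal Convergence Rate of Newton-like Methods with One Function Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of Homeier's Newton-like family uses one value of a nonlinear operator and $m$ values of its derivative. We ask how accurately a deterministic method can locate a zero from such data. For analytic operators satisfying Smale's condition with $0<\alpha<3-2\sqrt2$, the least worst-case error is $q^{m+O(\sqrt m)}$ in every nonzero Banach space, where $q$ is the elliptic nome of $\gamma t^*$ and $t^*$ is the smaller zero of the usual majorising function. For a single complex equation we also find the rate at $\alpha=3-2\sqrt2$, where it jumps from $0.0056\ldots$ to $0.0216\ldots$. If only the $\gamma$-condition on the second derivative is assumed, in a real space and with $0<\alpha<3-2\sqrt2$, the least worst-case error has exact order $1/m$.

**AMS subject classifications:** 65J15, 65H10, 65D32, 65Y20

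**Key words:** Newton-like method, $\gamma$-condition, optimal error estimate, Blaschke product, elliptic nome.

## 1. Introduction

Let $F$ be a differentiable operator from an open subset of a Banach space $X$ into a Banach space $Y$. The standard iteration for the equation
$$F(x)=0 \tag{1.1}$$
is Newton's method $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$, whose semilocal theory begins with Kantorovich [1]. Smale [2] studied it for analytic $F$ under the conditions
$$\|F'(x_0)^{-1}F(x_0)\|\le\beta,\qquad \|F'(x_0)^{-1}F^{(j)}(x_0)\|\le j!\,\gamma^{j-1}\quad(j\ge2). \tag{1.2}$$
Wang and Han [3] found the sharp criterion $\alpha=\beta\gamma\le 3-2\sqrt2$, under which there is a zero within distance
$$t^*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma}$$
of $x_0$. Wang's $\gamma$-condition [4] replaces (1.2) by bounds on finitely many derivatives. See Refs. [5, 6] for later theorems of this kind.

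Many Newton-like methods gain accuracy by evaluating $F'$ several times for each value of $F$, as in Refs. [7, 8]. In Homeier's family [9], a step is
$$x_{1}=x_0-\sum_{i=1}^m\omega_i\,F'\big(x_0-\tau_iF'(x_0)^{-1}F(x_0)\big)^{-1}F(x_0), \tag{1.3}$$
with $\sum\omega_i=1$ and $\sum\omega_i\tau_i=1/2$. Lin *et al.* [10] state a semilocal theorem under the $\gamma$-condition for the member with nodes $0,1$ and equal weights. We do not use that theorem. Its error bound needs correction, since for $\gamma=1$ and small $\alpha$ the first majorising iterate $\alpha+\alpha^2+\frac72\alpha^3+O(\alpha^4)$ exceeds $t^*=\alpha+\alpha^2+3\alpha^3+O(\alpha^4)$.

The number $m$ in (1.3) is arbitrary, which suggests a question. *For fixed $\alpha$, how well can the zero be located from $F(x_0)$ and $m$ values of $F'$?* The family (1.3) does not answer it, because its worst-case error in the plane stays above $\alpha^4$ however large $m$ is (Example 3.1). The answer involves the elliptic nome
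$$q(k)=\exp\Big(-\pi\frac{K(\sqrt{1-k^2})}{K(k)}\Big),\qquad K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}}.$$
Let $E_m$ be the least worst-case error of a deterministic method, which may choose its points adaptively. We prove the following.

- Under (1.2) with $0<\alpha<3-2\sqrt2$, we have $E_m^{1/m}\to q(\gamma t^*)$ in every nonzero real or complex Banach space.
- Under the $\gamma$-condition of Ref. [10] alone, with $0<\alpha<3-2\sqrt2$ and $X\ne\{0\}$ real, $E_m$ has exact order $1/m$.
- Under (1.2) with $\alpha=3-2\sqrt2$ and $X=\mathbb C$, we have $E_m^{1/m}\to q(\sqrt{\gamma t^*})$.

The closest earlier work known to us is of two kinds. Brent [11] constructed scalar methods of order $2m$ from the same data. There $m$ is fixed and the starting point tends to the zero, whereas here $\alpha$ is fixed and $m$ grows. The two regimes are consistent, since $q(\gamma t^*)\sim(\alpha/4)^2$ as $\alpha\to0$. Bakhvalov [12], Loeb and Werner [13] and Bojanov [14] studied optimal integration of analytic functions over a *given* interval. Our quadrature rules and the use of squared Blaschke products come from that theory, and the adversary argument is standard in information-based complexity [15].

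Two further ideas are needed for (1.1). The direction and length of the right interval of integration are unknown, and we show that $O(\sqrt m)$ extra evaluations make up for this. At the endpoint the zero may be multiple, and the rate comes from a balance between the sensitivity of the zero and the rigidity of nearly extremal functions.

Section 2 contains the lemmas and the three theorems. Section 3 gives two examples, and Section 4 lists what remains open.

## 2. Main Results

The numbers $\beta,\gamma>0$ are known, and $F'(x_0)$ is always among the data. We may therefore replace $F$ by $\gamma F'(x_0)^{-1}F(x_0+x/\gamma)$, which multiplies all errors by $\gamma$. From now on $x_0=0$, $\gamma=1$, $Y=X$ and $F'(0)=I$. Put
$$g(t)=\alpha-t+\frac{t^2}{1-t},\qquad \alpha_0=3-2\sqrt2,\qquad r=1-\frac1{\sqrt2}=0.2928\ldots.$$
Then $g(t^*)=0$, $g'(r)=0$, and $2\le g''\le6$ on $[0,r]$. We have $t^*<r$ if $\alpha<\alpha_0$, and $t^*=r$ if $\alpha=\alpha_0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

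**Definition 2.1.** The class $\mathcal W(\alpha,X)$ consists of the $C^2$ maps $F$ from the open unit ball of $X$ into $X$ with $\|F(0)\|\le\alpha$ and $F'(0)=I$ that satisfy the $\gamma$-condition
$$\|F''(x)\|\le g''(\|x\|),\qquad \|x\|\le r.$$
Its subclass $\mathcal S(\alpha,X)$, which corresponds to (1.2), consists of the maps
$$F(x)=F(0)+x+\sum_{j\ge2}F_j(x,\dots,x),$$
where $\|F(0)\|\le\alpha$ and each $F_j$ is a symmetric $j$-linear map of norm at most $1$.

For $F\in\mathcal W(\alpha,X)$ and $\|x\|\le r$, integration gives
$$\|I-F'(x)\|\le1+g'(\|x\|),\qquad \|x-F(x)\|\le\|x\|+g(\|x\|). \tag{2.1}$$
Since $-g'(t)\ge2(r-t)$, integrating the first inequality along a segment yields
$$\|F(x)-F(y)\|\ge(2r-\|x\|-\|y\|)\,\|x-y\|,\qquad \|x\|,\|y\|\le r. \tag{2.2}$$
If $\alpha<\alpha_0$, then $x-F(x)$ is a contraction of the closed ball of radius $t^*$. So $F$ has a zero $x^*$ in that ball, and
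$$\|x-x^*\|\le\frac{\|F(x)\|}{r-t^*},\qquad\|x\|\le r. \tag{2.3}$$
If $\alpha=\alpha_0$ and $X=\mathbb C$, Brouwer's theorem gives a zero $x^*$ with $|x^*|\le r$. It is unique there, because $\|I-F'\|<1$ in the interior of every chord of this disc.

**Definition 2.2.** An *$m$-point method* receives $F(0)$ and then $F'(p_1),\dots,F'(p_m)$. Here $p_1=0$, and each later $p_i$ is a point of the open unit ball determined by the earlier data. The output $\hat x\in X$ is an arbitrary function of all the data. For a class $\mathcal F$, set
$$E_m(\mathcal F)=\inf_{\text{methods}}\ \sup_{F\in\mathcal F}\|\hat x-x^*\|.$$

We recall some classical facts about the nome, cf. Ref. [16, Ch. 5]. It is a smooth increasing bijection of $(0,1)$, with $k^2/16<q(k)<k^2$ and $q(1/\sqrt2)=e^{-\pi}$. Let $\mathbb D$ be the open unit disc. There is a conformal map $\varphi$ of the Grötzsch ring $\mathbb D\setminus[0,k]$ onto the annulus $\sqrt{q(k)}<|w|<1$, which preserves the unit circle and commutes with conjugation.

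The first three lemmas are of classical type. In particular, the products in part 3 below are the Chebyshev–Blaschke products, cf. Ref. [17].

**Lemma 2.1.** *Let $0<k<1$, $q=q(k)$ and $n\ge1$.*

1. *Let $U:\overline{\mathbb D}\to[-\infty,\infty)$ be continuous and subharmonic in $\mathbb D$, with $U\le0$ on the unit circle and $U\le A$ on $[0,k]$. For $k\le s<1$, the mean of $U$ over $|z|=s$ is at most $A\log s/\log\sqrt q$.*
2. *Every Blaschke product $B$ of degree $n$ satisfies $\max_{[0,k]}|B|\ge q^{n/2}$.*
3. *Some Blaschke product of degree $n$, with all its zeros in $[0,k]$, satisfies $\max_{[0,k]}|B|\le2q^{n/2}$.*

*Proof.* By the maximum principle, $U\le A\log|\varphi|/\log\sqrt q$. For $k<s<1$ the mean of $\log|\varphi|$ over $|z|=s$ is $\log s$, since $\varphi$ has winding number one and has modulus one on the unit circle. By continuity this also holds for $s=k$, which proves part 1.

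For part 2, apply part 1 to $U=\log|B|$ with $s$ close to $1$, where the mean of $U$ is $n\log s$.

For part 3, define $a\in(0,1)$ by $q(a^2)=q^{2n}$, so that $a\le2q^{n/2}$. Squaring is a double covering of $\mathbb D\setminus[0,a^2]$ by $\mathbb D\setminus[-a,a]$. Hence there is a conformal map $\psi$ of $q^{n/2}<|w|<1$ onto $\mathbb D\setminus[-a,a]$, preserving the unit circle and commuting with conjugation. The function $B(z)=\psi(\varphi(z)^n)$ has the same real boundary values on the two sides of $[0,k]$, so it extends holomorphically to $\mathbb D$. It is a Blaschke product of degree $n$ with $B^{-1}([-a,a])=[0,k]$. □

**Lemma 2.2.** *For $0<k\le3/5$ and $n\ge1$, there is a quadrature rule $\Lambda_{n,k}$ with $n$ nodes in $[0,1]$ such that*
$$\Big\|\int_0^1\phi(s)\,ds-\Lambda_{n,k}\phi\Big\|\le20\,q(k)^n\sum_{j\ge0}\|c_j\|k^{-j}$$
*for every series $\phi(s)=\sum c_js^j$, with coefficients in a Banach space, for which the right side is finite.*

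*Proof.* Take $B$ from Lemma 2.1(3), with zeros $a_i$, and put $D(z)=\prod(1-a_iz)$. The orthogonal complement of $B^2H^2$ in the Hardy space $H^2$ is
$$V=\{P/D^2:\ \deg P\le2n-1\}.$$
Gaussian quadrature for the weight $D(ks)^{-2}$ on $[0,1]$ gives a rule $\Lambda_{n,k}$ with positive weights that integrates $v(ks)$ exactly for every $v\in V$. Let $W$ be the sum of its weights.

Write $z^j=v+B^2h$ with $v\in V$ and $\|h\|_{H^2}\le1$. On $[0,k]$ we have $|h|\le(1-k^2)^{-1/2}\le5/4$, so $|z^j-v|\le5q(k)^n\le1/2$ there. The error of the rule on $(ks)^j$ is therefore at most $5q(k)^n(1+W)$. The case $j=0$ gives $|W-1|\le(1+W)/2$, so $W\le3$. Summing over $j$ proves the lemma. □

For $F\in\mathcal S(\alpha,X)$, let $J_{n,k}(u,d)$ be the result of applying $\Lambda_{n,k}$ to $\phi(s)=F'(u+sd)d$. It costs $n$ values of $F'$. Expanding $\phi$ in powers of $s$ and using $\|F_j\|\le1$, we obtain
$$\|F(u+d)-F(u)-J_{n,k}(u,d)\|\le\frac{20\,\|d\|\,q(k)^n}{(1-\|u\|-\|d\|/k)^2} \tag{2.4}$$
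whenever $\|u\|+\|d\|/k<1$.

**Lemma 2.3.** *Let $h$ be holomorphic with $|h|\le1$ in $\mathbb D$. Let $0<k\le1/2$ and $M=\max_{[0,k]}|h|$, and let $N$ be an integer with $2^{-N}\le M/8$. Then $|h|\ge M/4$ on a subinterval of $[0,k]$ of length $k/(4N^2)$.*

*Proof.* The Taylor polynomial $P$ of degree $N$ satisfies $|h-P|\le2^{-N}\le M/8$ on $[0,k]$. Hence $M'=\max_{[0,k]}|P|\ge7M/8$. Markov's inequality gives $|P'|\le2N^2M'/k$ on $[0,k]$, so $|P|\ge M'/2$ on a subinterval of the stated length. There $|h|\ge7M/16-M/8\ge M/4$. □

In the next two lemmas $\alpha<\alpha_0$. We put $\rho=(t^*+r)/2$ and $\kappa=1+g'(\rho)$, so that $g(\rho)<0$ and $0<\kappa<1$. Both lemmas run an iteration in which the value of $F$ is updated by quadrature instead of being evaluated.

**Lemma 2.4.** *Let $0<\alpha<\alpha_0$ and $F\in\mathcal W(\alpha,X)$. For every integer $N\ge C$, one can find from $F(0)$ and at most $CN$ values of $F'$ a point $u$ with $\|u\|\le r$ and $\|F(u)\|\le C/N$.*

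*Proof.* Start with $u_0=0$ and $v_0=F(0)$. With $N_j=\lceil N\|v_j\|\rceil$, define
$$u_{j+1}=u_j-v_j,\qquad v_{j+1}=v_j-\frac1{N_j}\sum_{i=0}^{N_j-1}F'\Big(u_j-\frac i{N_j}v_j\Big)v_j,$$
taking $v_{j+1}=0$ if $v_j=0$. Put $\eta=3\alpha/(N(1-\kappa))$, and let $N$ be so large that $\eta\le-g(\rho)$. We claim that
$$\|u_j\|\le\rho,\qquad\|v_j\|\le\alpha\kappa^j,\qquad\|v_j-F(u_j)\|\le\frac{3\alpha}N\sum_{i<j}\kappa^i\le\eta.$$
This is clear for $j=0$. If it holds for $j$, then (2.1) gives $\|u_{j+1}\|\le\rho+g(\rho)+\eta\le\rho$. Hence $\|I-F'\|\le\kappa$ on $[u_j,u_{j+1}]$, and $\|v_{j+1}\|\le\kappa\|v_j\|$. Finally, $v_{j+1}-v_j$ is a Riemann sum for $F(u_{j+1})-F(u_j)$, with error at most $3\|v_j\|^2/N_j\le3\|v_j\|/N$. This proves the claim.

The point $u=u_N$ satisfies $\|F(u)\|\le\alpha\kappa^N+\eta$. It costs at most $N+N\alpha/(1-\kappa)$ values of $F'$. □

**Lemma 2.5.** *Let $0<\alpha<\alpha_0$. There is $\varepsilon_0\in(0,1)$, depending only on $\alpha$, with the following property. Let $F\in\mathcal S(\alpha,X)$ and $0<2\eta\le\delta\le\varepsilon_0$, and suppose that vectors $u,v$ are known with*
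$$\|u\|\le r,\qquad\|F(u)\|\le\delta/2,\qquad\|v-F(u)\|\le\eta.$$
*Then at most $12\log\eta/\log\delta$ further values of $F'$ yield a point $\hat u$ with $\|\hat u\|\le r$ and $\|F(\hat u)\|\le3\eta$.*

*Proof.* Put $A=1/(1-\kappa)$, so that $\|F'(x)^{-1}\|\le A$ for $\|x\|\le\rho$. Choose $\varepsilon_0$ with
$$500A\varepsilon_0\le1,\qquad(3A^2+1)\sqrt{\varepsilon_0}\le1,\qquad\Big(\frac1{r-t^*}+2A\Big)\varepsilon_0\le\rho-t^*.$$
Let $\delta_j=\delta^{(3/2)^j}$, so that $\sum\delta_j\le2\delta\le1$. Starting from $u_0=u$ and $v_0=v$, and for as long as $\delta_j>\eta$, set
$$d_j=-F'(u_j)^{-1}v_j,\qquad u_{j+1}=u_j+d_j,\qquad v_{j+1}=v_j+J_{n_j,\,2A\delta_j}(u_j,d_j),$$
where $n_j=1+\lceil\log\eta/\log\delta_j\rceil$.

We show by induction that $\|v_j\|\le\delta_j$, which holds for $j=0$. Suppose it holds up to $j$. By (2.3) and the third condition on $\varepsilon_0$, the points $u_0,\dots,u_{j+1}$ lie in the ball of radius $\rho$, and $\|d_i\|\le A\delta_i$ for $i\le j$. By (2.4) and $q(k)<k^2$, the quadrature error in step $j$ is at most
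$$500A\delta_j(2A\delta_j)^{2n_j}\le\delta_j^{n_j}\le\eta\delta_j\le\delta_j^2.$$
Taylor's formula now gives $\|v_{j+1}\|\le3\|d_j\|^2+\delta_j^2\le(3A^2+1)\delta_j^2\le\delta_{j+1}$.

At the first index $L$ with $\delta_L\le\eta$, we have
$$\|F(u_L)\|\le\|v_L\|+\eta+\eta\sum_j\delta_j\le3\eta.$$
Step $j$ uses $1+n_j\le4\log\eta/\log\delta_j$ values of $F'$. These bounds form a geometric progression with ratio $2/3$, whose sum is at most $12\log\eta/\log\delta$. □

Our lower bounds rest on two remarks. First, run a method on $F$, and let $\tilde F$ be a member of the same class with $\tilde F(0)=F(0)$ and $\tilde F'(p_i)=F'(p_i)$ for all $i$. The method gives the same output for both maps. Since $\|\tilde F'\|\le2$ on the ball of radius $r$, its worst-case error is at least
$$\tfrac12\|x^*-\tilde x^*\|\ge\tfrac14\|\tilde F(x^*)\|. \tag{2.5}$$
Second, scalar examples transfer to any $X\neq\{0\}$. Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$, and associate with a scalar function $f$ the map
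$$F(x)=x+\big(f(e^*x)-e^*x\big)e. \tag{2.6}$$
This preserves membership of $\mathcal S$ and of $\mathcal W$. Moreover $F(se)=f(s)e$, and $F'(p)$ depends on $f$ only through $f'(e^*p)$.

**Theorem 2.1.** *Let $0<\alpha<3-2\sqrt2$ and $q=q(t^*)$. There are $c,C>0$, depending only on $\alpha$, such that for every nonzero real or complex Banach space $X$ and every $m\ge1$,*
$$c\,m^{-3}q^m\le E_m(\mathcal S(\alpha,X))\le e^{C\sqrt m}\,q^m.$$

*Proof.* For the upper bound we may assume that $m$ is large, since the output $0$ has error at most $t^*$. Put $n=\lceil\sqrt m\rceil$ and $\ell=m-C_1n$, where the integer $C_1$ is fixed below. The method has four steps.

*Step 1.* By Lemma 2.4, a bounded number of values of $F'$ gives $u$ with $\|u\|\le r$ and $\|F(u)\|\le\varepsilon_0/2$.

*Step 2.* By (2.4), the vector $F(0)+J_{n,1/2}(0,u)$ approximates $F(u)$ within $40\cdot4^{-n}\le e^{-n}$. Lemma 2.5, with $\delta=\varepsilon_0$ and $\eta=e^{-n}$, then gives $z$ with $\|z\|\le r$ and $\|F(z)\|\le3e^{-n}$. This step costs $O(n)$ values. By (2.3), $\|z\|\le t^*+1/m$.

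*Step 3.* Return to the origin and integrate along $[0,z]$. With $k=t^*+2/m$, compute $v=F(0)+J_{\ell,k}(0,z)$. Since $1-\|z\|/k\ge1/m$, inequality (2.4) gives
$$\|v-F(z)\|\le\eta:=20\,m^2q(k)^\ell.$$

*Step 4.* Apply Lemma 2.5 to $z$ and $v$, with this $\eta$ and $\delta=6e^{-n}$. Since $\eta\ge q^m$, the cost is at most $12m\log(1/q)/(n-\log6)=O(n)$.

The bounds on the costs of Steps 1, 2 and 4 do not depend on $C_1$. We fix $C_1$ so that these steps, together with $F'(0)$, use at most $C_1n$ values. For large $m$ we then have $2\eta\le\delta\le\varepsilon_0$, as Step 4 requires, and the total cost is at most $m$. Because $\log q(\cdot)$ is smooth, $q(k)^\ell\le Cq^\ell$. By (2.3) the final error is at most
$$\frac{3\eta}{r-t^*}\le Cm^2q^{m-C_1n}\le e^{C\sqrt m}q^m.$$

For the lower bound, consider
$$f(s)=-\alpha+s-\Big(1-\frac1m\Big)\frac{s^2}{1-s}.$$
We have $f(\alpha)\le0<f(t^*)\le1/m$. So its zero $\xi$ lies in $[\alpha,t^*]$, and $t^*-\xi\le C/m$ by (2.3). Consequently $q(\xi)^m\ge cq^m$.

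Run any method on the map (2.6), and let $B$ be the Blaschke product with zeros $e^*p_1,\dots,e^*p_m$. Define
$$w(s)=\frac1m\int_0^sB(z)\overline{B(\bar z)}\,dz.$$
The Taylor coefficients of $w$ are real and have modulus at most $1/m$. Also $w(0)=w'(0)=0$, because $p_1=0$. Hence $f+w$ belongs to the class and produces the same data as $f$.

By Lemma 2.1(2), $\max_{[0,\xi]}|B|\ge q(\xi)^{m/2}\ge(\alpha/4)^m$. Lemma 2.3 therefore applies with $N\le Cm$, and
$$w(\xi)=\frac1m\int_0^\xi|B|^2\,ds\ge c\,m^{-3}q(\xi)^m\ge c\,m^{-3}q^m.$$
The lower bound now follows from (2.5). □

Without analyticity the rate is only algebraic.

**Theorem 2.2.** *Let $0<\alpha<3-2\sqrt2$. For every nonzero real Banach space $X$ and every $m\ge1$,*
$$\frac{\alpha^2}{8\pi m}\le E_m(\mathcal W(\alpha,X))\le\frac Cm.$$

*Proof.* The upper bound follows from Lemma 2.4 and (2.3).

For the lower bound, run any method on (2.6) with $f(s)=s-\alpha$. The points $e^*p_i$ divide $[0,\alpha]$ into at most $m$ intervals $[s_j,s_j+h_j]$. On each of them put
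$$H(s)=\frac{h_j}\pi\sin^2\frac{\pi(s-s_j)}{h_j},$$
and let $H=0$ elsewhere. Then $H$ is of class $C^1$ and $|H'|\le1$. So $\tilde f(s)=f(s)+\int_0^sH$ belongs to the class and produces the same data. Since $\tilde f(\alpha)=\sum h_j^2/(2\pi)\ge\alpha^2/(2\pi m)$, inequality (2.5) finishes the proof. □

We now take $\alpha=\alpha_0$ and $X=\mathbb C$, so that $g(t)=2(r-t)^2/(1-t)$. Put
$$Q=q(\sqrt r)=0.02164\ldots.$$
We shall use the inequalities $e^{-4}<Q<r^3$ and $r^7<Q^2$. The next lemma says that a function whose zero is close to the circle $|z|=r$ is close to $-g$ on discs of radius less than $\sqrt r$.

**Lemma 2.6.** *Let $f(z)=-b+z-\sum_{j\ge2}a_jz^j$ belong to $\mathcal S(\alpha_0,\mathbb C)$, with $b\ge0$. Let $\xi$ be its zero and $\sigma=r-|\xi|$. For $1/2\le R<\sqrt r$ there is $C_R$, depending only on $R$, such that*
$$|\xi-r|\le C_R\,\sigma,\qquad\sum_{j\ge2}j\,|1-a_j|R^{j-1}\le C_R\,\sigma.$$

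*Proof.* Fix $R_1\in(R,\sqrt r)$ and put $t=|\xi|$. If $t\le R_1^2$, then $\sigma\ge r-R_1^2$, and both inequalities follow from $|\xi|\le r$ and $|a_j|\le1$.

Otherwise write $\xi=t\zeta$ with $|\zeta|=1$. The equation $f(\xi)=0$ is equivalent to
$$g(t)=\alpha_0\Big(1-\frac b{\alpha_0}\bar\zeta\Big)+\sum_{j\ge2}(1-a_j\zeta^{j-1})\,t^j.$$
Take real parts. We have $g(t)\le3\sigma^2$, and $|1-a|^2\le2\operatorname{Re}(1-a)$ whenever $|a|\le1$. Therefore
$$|\zeta-b/\alpha_0|\le C\sigma,\qquad|1-a_j\zeta^{j-1}|\le C\sigma R_1^{-j}.$$
Since $0\le b/\alpha_0\le1$, we also have $|\zeta-1|\le2|\zeta-b/\alpha_0|\le C\sigma$. It follows that $|\xi-r|\le C\sigma$ and $|1-a_j|\le C\sigma(R_1^{-j}+j)$. Summation gives the result. □

For the lower bound, a single Blaschke product no longer suffices, because the perturbation must be controlled on two discs at once.

**Lemma 2.7.** *For any $p_1,\dots,p_m\in\mathbb D$, there is a holomorphic function $h$ on $\mathbb D$, vanishing at these points, such that*
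$$\sup_{\mathbb D}|h|\le1,\qquad\max_{|z|\le\sqrt r}|h|\le Q^{m/2},\qquad\max_{[0,r]}|h|\ge Q^m.$$

*Proof.* If $\sqrt r\le|a|<1$ and $0\le s\le r$, then
$$\Big|\frac{s-a}{1-\bar as}\Big|\ge\frac{|a|-r}{1-r|a|}\ge|a|^3. \tag{2.7}$$
The last inequality is equivalent to $|a|/(1+|a|^2)\ge r$, which holds because $\sqrt r/(1+r)>r$.

A point with $|p_i|\ge\sqrt r$ is handled by the factor $\sqrt Q\,(z-p_i)/(1-\bar p_iz)$. Its modulus is at most $\sqrt Q$ on $\mathbb D$, and at least $\sqrt Q\,r^{3/2}>Q$ on $[0,r]$. So we may assume that all $|p_i|<\sqrt r$.

Let
$$B(z)=\prod_{i=1}^m\frac{\sqrt r\,(z-p_i)}{r-\bar p_iz}.$$
This is a Blaschke product for the disc $|z|<\sqrt r$, and $|B(z)B(r/\bar z)|=1$. Rescaling that disc to $\mathbb D$ takes $[0,r]$ to $[0,\sqrt r]$. By Lemma 2.1(2),
$$\max_{[0,r]}|B|=Q^{m/2}e^G\quad\text{for some }G\ge0.$$

The poles of $B$ in $\mathbb D$ are the points $r/\bar p_i$ with $|p_i|>r$. Let $P$ be the Blaschke product of $\mathbb D$ with zeros at these points. Let $\Phi$ be the outer function whose modulus on the unit circle is $\min\{1,Q^{-m/2}|B|^{-1}\}$, and set
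$$h=Q^{m/2}BP\Phi.$$
This function is in the Smirnov class and has boundary modulus at most $1$. Hence $|h|\le1$ in $\mathbb D$, cf. Ref. [18, Ch. 2]. The second required bound follows from $|P\Phi|\le1$.

For the third, put $T=-\log|P(0)\Phi(0)|$, and write $\langle\cdot\rangle$ for the mean over $|z|=r$. The reflection identity for $B$ and Jensen's formula give, respectively,
$$T=\sum_i\log^+\frac{|p_i|}r+\Big\langle\log^+\frac{Q^{m/2}}{|B|}\Big\rangle,\qquad\langle\log|B|\rangle=m\log\sqrt r+\sum_i\log^+\frac{|p_i|}r.$$
Thus $T=\langle U\rangle-m\log\sqrt r$, where $U=\log\max\{|B|,Q^{m/2}\}$. Applying Lemma 2.1(1) to $U(\sqrt r\,z)$ with $k=s=\sqrt r$, and using $Q<r^3$, we obtain
$$T\le\big(G+m\log\sqrt Q\big)\frac{\log r}{\log Q}-m\log\sqrt r=G\,\frac{\log r}{\log Q}\le\frac G3.$$
On $[0,r]$ we have $|P|\ge|P(0)|^3$ by (2.7). Harnack's inequality for $-\log|\Phi|$ gives $|\Phi|\ge|\Phi(0)|^3$ there, since $(1+r)/(1-r)<3$. Hence $|P\Phi|\ge e^{-3T}\ge e^{-G}$ on $[0,r]$, and $\max_{[0,r]}|h|\ge Q^m$. □

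**Theorem 2.3.** *For a single complex equation with $\alpha=3-2\sqrt2$,*
$$\lim_{m\to\infty}E_m(\mathcal S(\alpha_0,\mathbb C))^{1/m}=q(\sqrt r).$$
*This is strictly larger than $q(r)$, the limit of the rate in Theorem 2.1 as $\alpha\uparrow\alpha_0$.*

*Proof.* We begin with the upper bound. Replacing $f(z)$ by $e^{-i\theta}f(e^{i\theta}z)$, with $\theta$ determined by $f(0)$, we may assume that $f(0)\le0$. Fix $R\in[1/2,\sqrt r)$, and let the constants depend on $R$. Take $m$ large and $n=\lceil\sqrt m\rceil$.

Call a member of the class *consistent* if it has the data observed so far. For two consistent functions $f_1,f_2$ with zeros $\xi_1,\xi_2$, put $D=f_1-f_2$ and $\Sigma=2r-|\xi_1|-|\xi_2|$. Then $D(0)=0$, and (2.2) and Lemma 2.6 give
$$\Sigma\,|\xi_1-\xi_2|\le|D(\xi_2)|,\qquad|\xi_1-\xi_2|\le C\Sigma. \tag{2.8}$$
We also use the following consequence of the Schwarz lemma. If a holomorphic function is bounded by $M$ on a disc of radius $a$, and has $N$ zeros in the concentric closed disc of radius $a'<a$, then it is bounded by $M(2a'/a)^N$ on the smaller disc.

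*Step 1.* Evaluate $f'$ at $n$ distinct points of $[0,r]$, starting with $0$. Since $|D'|\le200$ on the disc of radius $0.9$, we get $|D|\le C(2/3)^n$ on the disc of radius $0.3$. By (2.8),
$$|\xi_1-\xi_2|\le C(2/3)^{n/2}\le\varepsilon:=e^{-n/5}.$$
Let $z_0$ be the zero of one consistent function. The zero of every consistent function is then within $\varepsilon$ of $z_0$.

*Step 2.* Put $\ell=m-26n$, and evaluate $f'(sz_0)$ at the nodes $s$ of $\Lambda_{\ell,r/R}$. For functions that remain consistent, this rule vanishes on $D'(sz_0)z_0$. Lemmas 2.2 and 2.6 give $|D(z_0)|\le C\Sigma\,q(r/R)^\ell$.

*Step 3.* Evaluate $f'$ at $25n$ distinct points within $\varepsilon$ of $z_0$. By Lemma 2.6, $|D'|\le C\Sigma$ on the disc of radius $1/5$ about $z_0$. Hence, within $\varepsilon$ of $z_0$,
$$|D'|\le C\Sigma\,(10\varepsilon)^{25n}\le C\Sigma\,e^{-4m}\le C\Sigma\,q(r/R)^\ell.$$

The method outputs the zero of any function consistent with all the data. For two such functions, Steps 2 and 3 give $|D(\xi_2)|\le C\Sigma\,q(r/R)^\ell$. By (2.8), $|\xi_1-\xi_2|\le Cq(r/R)^\ell$, including when $\Sigma=0$. Thus $\limsup E_m^{1/m}\le q(r/R)$, and we let $R\uparrow\sqrt r$.

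For the lower bound, put $\lambda=Q^m$ and $\eta_j=\min\{1,\lambda^2r^{-j}\}$, and consider
$$f(z)=-\alpha_0+z-\sum_{j\ge2}(1-\eta_j)z^j=-g(z)+\Delta(z),\qquad\Delta(z)=\sum_{j\ge2}\eta_jz^j.$$
Splitting the sum at $j=7m$ and using $r^7<Q^2$, we find $\Delta(r)\le7m\lambda^2$. The zero $\xi$ of $f$ lies in $(0,r)$, and $2(r-\xi)^2\le g(\xi)=\Delta(\xi)$. Hence
$$r-\xi\le2\sqrt m\,\lambda. \tag{2.9}$$

Run any method on $f$, and take $h$ from Lemma 2.7 for the points it chooses. Define
$$w(z)=\int_0^zh(s)\overline{h(\bar s)}\,ds=\sum_{j\ge2}w_jz^j,\qquad\tilde f=f+iw.$$
The $w_j$ are real, and Cauchy's estimates on the two discs give $w_j^2\le\eta_j$. So $(1-\eta_j)^2+w_j^2\le1$, which shows that $\tilde f$ belongs to the class. It produces the same data as $f$. By Lemma 2.3 with $N\le Cm$, and by (2.9), for large $m$ we have
$$|\tilde f(\xi)|=\int_0^\xi|h|^2\,ds\ge\frac{\lambda^2}{16}\Big(\frac c{m^2}-2\sqrt m\,\lambda\Big)\ge c\,m^{-2}\lambda^2.$$

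Let $\tilde\xi$ be the zero of $\tilde f$, and suppose first that $|\tilde\xi-\xi|\le\lambda$. The segment $[\xi,\tilde\xi]$ lies in $|z|\le r$. On it we have $|g'(z)|\le6|z-r|\le18\sqrt m\,\lambda$ and $|w'|\le\lambda$. Also $|\Delta'|\le C\lambda$ there, because $\eta_j\le\lambda r^{-j/2}$. Thus $|\tilde f'|\le C\sqrt m\,\lambda$ on the segment, and
$$|\tilde\xi-\xi|\ge c\,m^{-5/2}\lambda.$$
This inequality is immediate if $|\tilde\xi-\xi|>\lambda$. The method has error at least $|\tilde\xi-\xi|/2$ on one of the two functions, so $E_m\ge c\,m^{-5/2}Q^m$ for large $m$. □

## 3. Numerical Examples

**Example 3.1.** The evaluation points must in general leave the Newton line. Let $X$ be the Euclidean plane, let $0<\alpha<\alpha_0$, and put
$$F_\pm(u,v)=(u-\alpha,\ v-u^2\mp v^2).$$
Both maps belong to $\mathcal S(\alpha,X)$. They have the same value at $0$, and the same derivative at every point of the Newton line $v=0$. The distance between their zeros is
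$$1-\tfrac12\big(\sqrt{1-4\alpha^2}+\sqrt{1+4\alpha^2}\big)>2\alpha^4.$$
So every method that evaluates $F'$ only on this line has worst-case error greater than $\alpha^4$. This includes one step of (1.3), for any $m$ and any nodes and weights.

**Example 3.2.** With $\epsilon=\frac12\big(1-(1-k^2)^{1/4}\big)/\big(1+(1-k^2)^{1/4}\big)$, the nome has the classical expansion $q(k)=\epsilon+2\epsilon^5+15\epsilon^9+\cdots$. Table 1 lists the resulting rates. Its last column is the asymptotic number of decimal digits gained per value of $F'$. Under Smale's condition this number exceeds $2.25$ for every $\alpha<\alpha_0$.

Table 1: Optimal rates from Theorems 2.1 and 2.3.

| $\alpha$ | $t^*$ | $\lim E_m^{1/m}$ | digits per value |
|---|---|---|---|
| $0.01$ | $0.01010$ | $6.38\times10^{-6}$ | $5.20$ |
| $0.05$ | $0.05296$ | $1.76\times10^{-4}$ | $3.76$ |
| $0.10$ | $0.11492$ | $8.31\times10^{-4}$ | $3.08$ |
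| $0.15$ | $0.20000$ | $2.55\times10^{-3}$ | $2.59$ |
| $\alpha\uparrow\alpha_0$ | $0.29289$ | $5.61\times10^{-3}$ | $2.25$ |
| $\alpha=\alpha_0$, $X=\mathbb C$ | $0.29289$ | $2.16\times10^{-2}$ | $1.66$ |

## 4. Conclusion

Under Smale's condition with $0<\alpha<3-2\sqrt2$, one value of $F$ and $m$ values of $F'$ locate the zero at the optimal exponential rate $q(\gamma t^*)$, whatever the dimension and the norm. In real spaces, and for the same range of $\alpha$, the $\gamma$-condition alone allows only the order $1/m$. At $\alpha=3-2\sqrt2$ the rate for one complex analytic equation is $q(\sqrt{\gamma t^*})$.

These results concern large $m$, and we make no claim about the practical efficiency of the methods for small $m$. We have not determined the subexponential factor in Theorem 2.1, or the endpoint rate for spaces other than $\mathbb C$.
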